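# A homotopy interior point method for nonconvex semi-infinite programming without a normal cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an explicit homotopy for semi-infinite programs with $C^2$ data and an arbitrary compact index set. We assume that a strictly feasible point is given, and that the feasible level set for some larger objective value is bounded and satisfies the extended Mangasarian–Fromovitz condition. For every sufficiently large penalty parameter and almost every phase vector, the zero set contains a smooth, strictly feasible curve that starts at the given point and has only KKT points as limit points. No cone condition, no topological condition on the feasible set and no concavity of the lower level problem is needed. For analytic data and a subanalytic index set, the path in the decision space has finite length and a single limit. For a concave lower level problem with a Slater point, the homotopy can be written as a system of fixed size. These are existence and convergence results; numerical efficiency is not claimed.

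**Keywords** Semi-infinite programming · Homotopy method · Normal cone condition · Global convergence

## 1 Introduction

A semi-infinite program (SIP) has finitely many variables $x$ and one constraint $g(x,y)\le0$ for each $y$ in a possibly infinite set $\mathcal Y$. Such problems arise in approximation, design and robust optimization [10]. Most numerical methods either discretize $\mathcal Y$ or smooth the lower level problem $\max_y g(x,y)$. Examples for nonconvex problems are the lower level barrier method of Stein and Still [15], the entropy smoothing of Xu, Wu and Ye [17], the proximal exact penalty methods of Bigi and Tomassini [4], and the method of Melcher and Yazdandoost Hamedani [12] for concave lower levels.

Probability-one homotopy methods [1, 6, 16] give a different kind of guarantee. One system of equations is written down in advance, and its zero set is shown to contain a smooth curve leading from the starting point to a solution. Liu [11] carried the combined homotopy of Feng and Yu [9] over to SIP. The main result of that paper, [11, Theorem 3.1], asserts the existence of an interior path to a Karush–Kuhn–Tucker (KKT) point. It assumes that $g(x,\cdot)$ is strictly concave, that $\mathcal Y$ is convex, that the feasible set $X$ is bounded, and that linear independence holds on both levels. It also assumes the *normal cone condition*: no outward normal ray of $X$ returns to $X$.

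Later work on combined homotopies includes a noninterior method for SIP [8], aggregation of many constraints [20], quasi-normal cones in place of normal cones [19], and constraint shifting, where the cone condition is imposed on a deformation of $X$ [18]. A cone condition is still used in the recent paper [13]. To our knowledge, all the convergence theorems in this line keep some global hypothesis on the shape of the feasible set.

In this paper we remove that hypothesis, together with all structural assumptions on the lower level. What remains is boundedness of a feasible level set and the extended Mangasarian–Fromovitz condition on it. For a large penalty parameter and almost every phase vector, Theorem 3.1 gives a smooth, strictly feasible path from the given strictly feasible point to the KKT set. It also gives a dimension-free bound on the distance travelled before the KKT residual is small, and convergence to a single point in the analytic case. As in [11], the homotopy map uses the data only at the current point $x$. It stores no earlier point and is never restarted.

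Theorem 3.2 gives a system of fixed size for concave lower levels. Theorem 3.3 shows that, for $C^3$ data and bounded $X$, a homotopy of the classical form handles arbitrary lower levels if a cone condition is kept.

The new idea is to compose the classical map $x+\sigma\nabla F(x)$ with a periodic function. Every point of a lattice then serves as an anchor. After a short descent arc, the zero curve passes by itself, one coordinate at a time, to a nearby point of a finer lattice, and it descends again from there.

Several ingredients are borrowed. The descent arcs are proximal steps [14] for a smoothed exact penalty function, and the smoothings are those of [15] and [17, 20]. The finite length argument adapts that of Attouch and Bolte [2]. Grids refined along the homotopy parameter appear in the simplicial method of Eaves [7]. Retaining enough information to make an iteration reversible is an idea of Bennett [3].

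Section 2 states the assumptions and prepares the penalty functions. Section 3 defines the homotopy and proves its convergence. Section 4 gives two examples for the homotopy of [11]. In the first it fails for lack of the cone condition. In the second its path cannot stay feasible, although all assumptions of [11] hold. We use no result of [11].

## 2 Problem formulation, optimality conditions and smoothing

Consider

$$\min f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y,\tag{2.1}$$

where $f\in C^2(\mathbb R^n)$, $g\in C^2(\mathbb R^n\times\mathbb R^m)$, and $\mathcal Y\subset\mathbb R^m$ is nonempty and compact. Put

$$G(x)=\max_{y\in\mathcal Y}g(x,y),\qquad X=\{x:G(x)\le0\},\qquad X_{\rm act}(x)=\{y\in\mathcal Y:g(x,y)=0\}.$$

A point $x\in X$ is a *KKT point* if there is a finite nonnegative measure $\nu$ on $\mathcal Y$ with

$$\nabla f(x)+\int\nabla_xg(x,y)\,d\nu=0,\qquad\int g(x,y)\,d\nu=0.\tag{2.2}$$

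Such a measure is carried by $X_{\rm act}(x)$. By Carathéodory's theorem it can be replaced by one with at most $n$ atoms, so this is the usual notion.

We fix a point $x^0$ with $G(x^0)<0$ and assume the following throughout.

**(B1)** For some $c>f(x^0)$, the set $S=\{x\in X:f(x)\le c\}$ is bounded.

**(B2)** For every $x\in S$, $\;0\notin\operatorname{conv}\{\nabla_xg(x,y):y\in X_{\rm act}(x)\}$.

Condition (B2) is the extended Mangasarian–Fromovitz condition. The next condition is used only for the system of fixed size.

**(C)** $\mathcal Y=\{y:h_\ell(y)\le0,\ \ell=1,\dots,l\}$ with convex $C^2$ functions $h_\ell$, the set $\mathcal Y^0=\{y:h(y)<0\}$ is nonempty, and each $g(x,\cdot)$ is concave on $\mathcal Y$.

For comparison, the assumptions of [11] are:

- (A1) uniform strict concavity of $g(x,\cdot)$ and convexity of the $h_\ell$;
- (A2) boundedness and nonempty interior of $X$ and $\mathcal Y$;
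- (A3), (A4) linear independence of the active gradients on the upper and the lower level;
- (A5) the normal cone condition.

By (A3) and (A4), interior points of $X$ and $\mathcal Y$ satisfy their constraints strictly. Hence (A1)–(A4) imply (B1), (B2) and (C) for every interior point $x^0$ of $X$.

Let $\mathcal B$ be a closed ball containing all points within distance 1 of $S$. Let $M\ge1$ bound the norms of the gradients and Hessians of $f$ on $\mathcal B$ and of $g$ on $\mathcal B\times\operatorname{conv}\mathcal Y$.

**Lemma 2.1** *There is $\kappa\in(0,1]$ such that, for all $x\in S$ and all probability measures $\pi$ on $\mathcal Y$,*

$$\int g(x,y)\,d\pi\ge-\kappa\quad\Longrightarrow\quad\Big\|\int\nabla_xg(x,y)\,d\pi\Big\|\ge\kappa .$$

*Proof* Otherwise, compactness of $S$ and weak compactness of the probability measures give $x\in S$ and $\pi$ with $\int g\,d\pi\ge0$ and $\int\nabla_xg\,d\pi=0$. Since $g(x,\cdot)\le0$, the measure $\pi$ is carried by the compact set $X_{\rm act}(x)$. This contradicts (B2). □

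The penalty parameter is any number

$$\rho\ge\rho_0:=\max\Big\{\frac{12M^3}{\kappa^2},\ \frac3{c-f(x^0)},\ \sqrt{\frac6{|G(x^0)|}}\Big\}.\tag{2.3}$$

For $k=0,1,\dots$ set

$$\tau=\rho^{-2},\qquad e_k=9^{-k}\tau,\qquad\omega_k=\sqrt{e_k}=3^{-k}/\rho .$$

We approximate $G$ by smooth functions $G_k$ in one of two ways.

*Smoothing I (general case).* Choose a set $\mathcal Y_k\subset\mathcal Y$ of $N_k<\infty$ points such that every point of $\mathcal Y$ is within $e_k/\rho$ of $\mathcal Y_k$. Put

$$p_k=\frac{1+\ln N_k}{e_k},\qquad G_k(x)=\frac1{p_k}\ln\Big(\frac1{N_k}\sum_{y\in\mathcal Y_k}\exp(p_kg(x,y))\Big).$$

Let $\pi_k(x)$ be the probability measure on $\mathcal Y_k$ with weights proportional to $\exp(p_kg(x,y))$.

*Smoothing II (under (C)).* Let $b(y)=\frac12\|y\|^2-\sum_\ell\ln(-h_\ell(y))+b_0$, where the constant $b_0$ makes $b\ge0$ on $\mathcal Y^0$. Put

$$p_k=e_k^{-2},\qquad G_k(x)=\max_{y\in\mathcal Y^0}\{g(x,y)-b(y)/p_k\}.$$

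Let $\pi_k(x)$ be the unit mass at the unique maximizer $y_k(x)$. In this case $\rho_0$ is enlarged as indicated in the next proof.

In both cases $p_k\ge1/e_k\ge\rho^2$.

**Lemma 2.2** *Each $G_k$ is $C^2$, and on $\mathcal B$ we have*

$$G-2e_k\le G_k\le\int g\,d\pi_k\le G,\qquad\nabla G_k=\int\nabla_xg\,d\pi_k,$$

$$-MI\preceq\nabla^2G_k\preceq(M+M^2p_k)I .$$

*Proof* For Smoothing I, $\max_{\mathcal Y_k}g\ge G-Me_k/\rho\ge G-e_k$ and $G_k\ge\max_{\mathcal Y_k}g-e_k$. The number $p_k(\int g\,d\pi_k-G_k)$ is the relative entropy of $\pi_k$ with respect to the uniform measure, so it is nonnegative. Differentiation gives the formula for $\nabla G_k$. It also shows that $\nabla^2G_k$ is $\int\nabla^2_{xx}g\,d\pi_k$ plus $p_k$ times the covariance matrix of $\nabla_xg$ under $\pi_k$.

For Smoothing II, $y_k(x)$ solves $\nabla_yg-\nabla b/p_k=0$, and $J:=\nabla^2b/p_k-\nabla^2_{yy}g\succeq I/p_k$. Hence $y_k$ is $C^1$, $\nabla G_k=\nabla_xg(x,y_k(x))$, and

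$$\nabla^2G_k=\nabla_{xx}^2g+\nabla^2_{xy}g\,J^{-1}\nabla^2_{yx}g .$$

Also $G_k\le g(x,y_k(x))$, because $b\ge0$. Fix $\bar y\in\mathcal Y^0$ and let $y^*$ maximize $g(x,\cdot)$ on $\mathcal Y$. At $y=(1-1/p_k)y^*+\bar y/p_k$ we have $-h_\ell(y)\ge-h_\ell(\bar y)/p_k$. Therefore $G-G_k\le(C+l\ln p_k)/p_k$, with $C$ independent of $x\in\mathcal B$, $k$ and $\rho$. This is at most $2e_k$ for all $k$ once $\rho_0$ is large enough. □

Fix a $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$, and $0<\beta'\le2$ on $(0,1)$. Its primitive $\varphi(z)=\int_{-\infty}^z\beta$ satisfies $(z-1)_+\le\varphi(z)\le z_+$. Define

$$P_k=e_k\,\varphi(G_k/e_k+6),\qquad\nu_k(x)=\rho\,\beta(G_k(x)/e_k+6)\,\pi_k(x).$$

For $s=k+\lambda$ with $0\le\lambda\le1$, put

$$P_s=(1-\lambda)P_k+\lambda P_{k+1},\qquad\nu_s=(1-\lambda)\nu_k+\lambda\nu_{k+1},\qquad F_s=f+\rho P_s .$$

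Then $\nabla F_s=\nabla f+\int\nabla_xg\,d\nu_s$. The residual of (2.2) at $(x,\nu_s(x))$ is therefore

$$\mathcal R_s(x)=\max\Big\{\|\nabla F_s(x)\|,\ \Big|\int g(x,y)\,d\nu_s(x)\Big|\Big\}.$$

**Lemma 2.3** *Let $x\in\mathcal B$, $k\le s\le k+1$ and $0\le\sigma\le\tau$.*

(a) *$(G+3e_k)_+\le P_k\le(G+6e_k)_+$ at $x$. In particular, $0\le P_k-P_{k+1}\le6e_k$.*

(b) *The mass of $\nu_s(x)$ is at most $\rho$, and $\int g\,d\nu_s(x)\ge-6\rho e_k$. The mass equals $\rho$ if $G(x)=0$, and also if $s=k$ and $P_k(x)\ge e_k$.*

(c) *At $x$ we have $\|\nabla P_s\|\le M$, $\|\nabla F_s\|\le2M\rho$, $\;I+\sigma\nabla^2F_s\succeq\frac12I$ and $I+\tau\nabla^2F_k\preceq p_kI$.*

(d) *If $x\in S$, $\sigma>0$, $a=x+\sigma\nabla F_s(x)$, and $\nu_s(x)$ has mass $\rho$, then $P_s(x)<P_s(a)$.*

(e) *If $x_j\in S$, $x_j\to x^*$, $s_j\to\infty$ and $\nabla F_{s_j}(x_j)\to0$, then $x^*$ is a KKT point. Every weak limit point of $\nu_{s_j}(x_j)$ is a multiplier for it.*

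*Proof* Part (a) follows from Lemma 2.2 and the bounds on $\varphi$.

For (b), $\nu_j(x)\ne0$ forces $\int g\,d\pi_j\ge G_j>-6e_j$. Each of the conditions $G(x)=0$ and $P_j(x)\ge e_j$ gives $G_j/e_j+6\ge1$, so that $\nu_j(x)$ has mass $\rho$.

For (c), Lemma 2.2 gives $\|\nabla P_k\|\le M$ and

$$-MI\preceq\nabla^2P_k=\beta\,\nabla^2G_k+\frac{\beta'}{e_k}\nabla G_k\nabla G_k^{\rm T}\preceq4M^2p_kI .$$

Hence $\tau\nabla^2F_s\succeq-(2M/\rho)I$ and $\tau\nabla^2F_k\preceq(5M^2p_k/\rho)I$. Now use $\rho\ge12M^2$ and $p_k\ge\rho^2$.

For (d), note that $a\in\mathcal B$ by (c). Since $6e_k\le\kappa$, Lemma 2.1 applies to $\nu_s(x)/\rho$ and shows that $v=\nabla P_s(x)$ has norm at least $\kappa$. From $\nabla^2P_s\succeq-MI$ and $\sigma\rho^2\le1$ we get

$$P_s(a)-P_s(x)\ge\sigma v^{\rm T}(\nabla f(x)+\rho v)-\tfrac M2\sigma^2(2M\rho)^2\ge\sigma(\rho\kappa^2-M^2-2M^3)>0 .$$

For (e), part (b) and feasibility give $\mathcal R_{s_j}(x_j)\to0$. The measures have bounded mass, so we may pass to the limit along any weakly convergent subsequence. □

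## 3 The homotopy and its global convergence

Let $\theta\in\mathbb R^n$ be a *phase vector*. Define mesh sizes and scalar functions by

$$\delta_0=1,\qquad\delta_{k+1}=\frac{\delta_k}{n\,p_{k+1}^3},$$

$$\psi_{0,i}(z)=z-x^0_i,\qquad\psi_{k,i}(z)=\sin2\pi\Big(\frac z{\delta_k}-\theta_i\Big)\quad(k\ge1).$$

Put $L_{0,i}=\{x_i^0\}$ and $L_{k,i}=\delta_k(\mathbb Z+\theta_i)$ for $k\ge1$, and let $L_k=\prod_iL_{k,i}$. On $L_{k,i}$ we have $\psi_{k,i}=0$ and $\psi_{k,i}'>0$.

We use the parameter $t\in[0,\infty)$. The customary homotopy parameter is $\mu=1/(1+t)\in(0,1]$. *Stage $k$* consists of the values $t=k(n+2)+r$ with $0\le r\le n+2$. In this stage put

$$\sigma=\tau\beta(r),\qquad s=k+\beta(r-1),\qquad\gamma_i=\beta(r-1-i),\qquad T(x,t)=x+\sigma\nabla F_s(x).$$

The homotopy $H:\mathbb R^n\times[0,\infty)\to\mathbb R^n$ is

$$\boxed{H_i(x,t)=(1-\gamma_i)\,\psi_{k,i}\big(T_i(x,t)\big)+\gamma_i\,\psi_{k+1,i}(x_i),\qquad i=1,\dots,n.}\tag{3.1}$$

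At the common endpoint of stages $k-1$ and $k$, both formulas give $\psi_{k,i}(x_i)$. Since $\beta$ is flat at 0 and 1, the map $H$ is $C^1$, and it is $C^{j-1}$ if the data are $C^j$. At $\mu=1$ we have $H(x,0)=x-x^0$. With Smoothing I, evaluating $H(x,t)$ requires only $\nabla f(x)$ and the values $g(x,y)$, $\nabla_xg(x,y)$ for $y\in\mathcal Y_k\cup\mathcal Y_{k+1}$.

We follow the zero curve through one stage at a time. Call $a_k$ an *anchor for stage $k$* if

$$a_k\in L_k\cap\mathcal B,\qquad P_k(a_k)\le2e_k,\qquad f(a_k)\le f(x^0)+\sum_{j=1}^ke_j .\tag{3.2}$$

By (2.3), $a_0=x^0$ is an anchor and $\nabla P_0(x^0)=0$. By Lemma 2.3(a), every anchor satisfies

$$G(a_k)\le-e_k,\qquad P_{k+1}(a_k)=0,\qquad a_k\in S.\tag{3.3}$$

We write $R_k=\tau\|\nabla F_k(a_k)\|$.

**Lemma 3.1** *Let $a_k$ be an anchor. For $0\le r\le2$, the equation $T(x,t)=a_k$ has a $C^1$ solution $x(t)\in\mathcal B$ starting at $a_k$. Along it $H=0$, the matrix $\partial_xH$ is nonsingular, $G<0$ and $f\le c$. Its length is at most $4R_k+\omega_k$, and $\tau\|\nabla F_s(x(t))\|\le2R_k+\omega_k$. Its endpoint $\hat x_k$ and the number $d_k=\|\hat x_k-a_k\|$ satisfy*

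$$d_k=\tau\|\nabla F_{k+1}(\hat x_k)\|\le\tfrac12,\qquad f(\hat x_k)\le f(a_k)-\frac{d_k^2}{2\tau},\qquad P_{k+1}(\hat x_k)<e_{k+1}.\tag{3.4}$$

*Proof* Write $a=a_k$.

*Existence.* By Lemma 2.3(c), the function $Q=\sigma F_s+\frac12\|\cdot-a\|^2$ is strongly convex on $\mathcal B$ with modulus $\frac12$. Its minimizer $x(t)$ over $\mathcal B$ therefore satisfies

$$\|x(t)-a\|\le2\|\nabla Q(a)\|=2\sigma\|\nabla F_s(a)\|\le4M/\rho\le\tfrac12 .\tag{3.5}$$

So $x(t)$ is interior to $\mathcal B$ and solves $T(x,t)=a$. It is $C^1$ by the implicit function theorem. All $\gamma_i$ vanish for $r\le2$. Thus $H(x(t),t)=0$, and $\partial_xH=\operatorname{diag}(\psi'_{k,i}(a_i))(I+\sigma\nabla^2F_s)$ is nonsingular.

*Descent.* From $Q(x(t))\le Q(a)$ we obtain

$$f(x(t))\le F_s(a)\le f(a)+2\rho e_k\le f(x^0)+3/\rho\le c .$$

At $r=2$ we have $\sigma=\tau$, $s=k+1$ and $F_{k+1}(a)=f(a)$. This gives the first two relations in (3.4).

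*Feasibility.* Suppose that $G(x(t))=0$ for some $t$, and write $s=k+\lambda$. Then $\sigma>0$ and $x(t)\in S$. Lemma 2.3(a), (b), (d) and (3.3) give

$$3(1-\lambda)e_k\le P_s(x(t))<P_s(a)\le2(1-\lambda)e_k,$$

which is impossible. By continuity, $G<0$ along the arc. If $P_{k+1}(\hat x_k)\ge e_{k+1}$, then Lemma 2.3(b), (d) give $P_{k+1}(\hat x_k)<P_{k+1}(a)=0$, which is again impossible. This proves (3.4).

*Length.* For $0\le r\le1$, regard $x$ as a function of $\sigma\in[0,\tau]$. By (3.5), $\|\nabla F_k(x)\|\le2\|\nabla F_k(a)\|$. Since $dx/d\sigma=-(I+\sigma\nabla^2F_k)^{-1}\nabla F_k(x)$, this part has length at most $4R_k$. It ends within $2R_k$ of $a$.

For $1\le r\le2$, regard $x$ as a function of $\lambda=s-k$, and put $D=P_k-P_{k+1}$. Then $(I+\tau\nabla^2F_s)x'=\tau\rho\nabla D(x)$, so

$$\tfrac12\|x'\|^2\le\tau\rho\,\frac d{d\lambda}D(x(\lambda)).$$

Since $0\le D\le6e_k$, we get $\int_0^1\|x'\|^2d\lambda\le12e_k/\rho\le e_k$. This part thus has length at most $\omega_k$. On it, $\tau\|\nabla F_s(x)\|=\|x-a\|\le2R_k+\omega_k$. □

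For $r\ge2$, the map $T(\cdot,t)$ equals $T^k:=\mathrm{id}+\tau\nabla F_{k+1}$. The curve will now move each coordinate to the nearest point of the finer lattice, so ties must be excluded. Call $\theta$ *generic* if there are no $k\ge0$, $i\in\{1,\dots,n\}$, $a\in L_k$ and $z\in\mathcal B$ with

$$z_j\in L_{k+1,j}\ \ (j<i),\qquad z_i\in L_{k+1,i}+\tfrac12\delta_{k+1},\qquad T^k_j(z)=a_j\ \ (j\ge i).\tag{3.6}$$

**Lemma 3.2** *Almost every $\theta\in\mathbb R^n$ is generic.*

*Proof* Fix $k$, $i$ and the integers that label the lattice points in (3.6). There are countably many such choices. For each of them, the set of $\theta$ for which (3.6) has a solution $z\in\mathcal B$ is closed. By Fubini's theorem, it suffices to show that this set meets each line parallel to the $i$th axis at most once.

Take two of its points that differ by $\eta$ in the $i$th coordinate only. Let $z,\tilde z$ be corresponding solutions, and put $v=\tilde z-z$ and $w=T^k(\tilde z)-T^k(z)$. The map $T^k$ does not depend on $\theta$. By Lemma 2.3(c), $w=\bar Av$ for a symmetric matrix with $\frac12I\preceq\bar A\preceq p_{k+1}I$. Moreover, $v_j=0$ for $j<i$, $v_i=\delta_{k+1}\eta$, and $w_j=0$ for $j>i$.

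If $k=0$, then $w_i=0$. Hence $v^{\rm T}w=0$, so $v=0$ and $\eta=0$. If $k\ge1$, then $w_i=\delta_k\eta$, and

$$\delta_k^2\eta^2\le\|w\|^2\le p_{k+1}v^{\rm T}w=p_{k+1}\delta_{k+1}\delta_k\eta^2 .$$

Since $p_{k+1}\delta_{k+1}<\delta_k$, again $\eta=0$. □

**Lemma 3.3** *Let $\theta$ be generic and let $a_k$ be an anchor. The arc of Lemma 3.1 is continued in $H^{-1}(0)$ by $n$ simple arcs along which $DH$ has rank $n$. The $i$th arc runs from $r=i+1$ to $r=i+2$, and $i+1<r<i+2$ at its other points. The $x$-projections of these arcs have total length at most $p_{k+1}^{-2}$, and on them*

$$P_{k+1}\le2e_{k+1},\qquad f\le f(\hat x_k)+e_{k+1},\qquad\tau\|\nabla F_{k+1}\|\le d_k+e_{k+1}.\tag{3.7}$$

*In particular, $G<0$ and $f\le c$ on them, and the final point $a_{k+1}$ is an anchor for stage $k+1$.*

*Proof* Write $a=a_k$, $p=p_{k+1}$ and $A=DT^k$, so that $\frac12I\preceq A\preceq pI$ on $\mathcal B$. Starting from $z^0=\hat x_k$, we construct points $z^i$ with

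$$z^i_j\in L_{k+1,j}\ \ (j\le i),\qquad T^k_j(z^i)=a_j\ \ (j>i).$$

Suppose that $z^{i-1}$ is known. Let $\xi_0=z^{i-1}_i$, and let $\xi_1$ be a nearest point of $L_{k+1,i}$. Since $\theta$ is generic, $|\xi_1-\xi_0|<\delta_{k+1}/2$.

*The equations $H_j=0$ for $j\ne i$.* For $i+1\le r\le i+2$ we have $H_j=\psi_{k+1,j}(x_j)$ if $j<i$, and $H_j=\psi_{k,j}(T_j^k(x))$ if $j>i$. These functions vanish on the curve $\zeta(\xi)$ through $z^{i-1}$ defined by

$$\zeta_j=z_j^{i-1}\ \ (j<i),\qquad\zeta_i=\xi,\qquad T^k_j(\zeta)=a_j\ \ (j>i).$$

This curve exists locally and is $C^1$, because principal submatrices of $A$ are nonsingular.

Put $q(\xi)=T^k_i(\zeta(\xi))-a_i$. Since $(A\zeta')_j=0$ for $j>i$, we have $q'=\zeta'^{\rm T}A\zeta'$. For the same reason, $\zeta'$ minimizes $v^{\rm T}Av$ among the vectors with $v_i=1$ and $v_j=0$ for $j<i$. Hence

$$\tfrac12\le\tfrac12\|\zeta'\|^2\le q'\le A_{ii}\le p .$$

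In particular, $\|\zeta'\|\le p$. The total distance travelled from $\hat x_k$ in all $n$ steps is thus at most $np\delta_{k+1}/2\le p^{-2}<\frac14$. So $\zeta$ stays in a compact subset of the interior of $\mathcal B$ and extends over the whole segment between $\xi_0$ and $\xi_1$. Set $z^i=\zeta(\xi_1)$.

*The equation $H_i=0$.* On this curve it reads

$$(1-\gamma_i)\Phi(\xi)+\gamma_i\Psi(\xi)=0,\qquad\Phi(\xi)=\psi_{k,i}(a_i+q(\xi)),\qquad\Psi(\xi)=\psi_{k+1,i}(\xi).$$

On the segment we have $|q|\le p\delta_{k+1}/2<\delta_k/4$. Therefore $\Phi'>0$, and $\Phi$ has the sign of $\xi-\xi_0$. The function $\Psi$ has the sign of $\xi-\xi_1$, and $\Psi'(\xi_1)>0$.

If $\xi_0=\xi_1$, take the arc on which $x=z^{i-1}$ and $r$ runs through $[i+1,i+2]$. Otherwise, the function $\Phi/(\Phi-\Psi)$ is continuous on the segment. It equals 0 at $\xi_0$, equals 1 at $\xi_1$, and lies in $(0,1)$ in between. We then take the arc

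$$x=\zeta(\xi),\qquad r=i+1+(\beta|_{[0,1]})^{-1}\Big(\frac{\Phi(\xi)}{\Phi(\xi)-\Psi(\xi)}\Big).$$

*Rank.* The rows $j\ne i$ of $DH$ are independent. Their common kernel is spanned by $(\zeta',0)$ and $(0,1)$. On these two vectors, row $i$ takes the values

$$(1-\gamma_i)\Phi'+\gamma_i\Psi'\qquad\text{and}\qquad\beta'(r-1-i)\,(\Psi-\Phi).$$

If $\xi_0=\xi_1$, the first value is positive along the whole arc. Otherwise the first value is positive at both endpoints, and the second is nonzero in between. So $DH$ has rank $n$.

*Estimates.* The maps $P_{k+1}$, $f$ and $\tau\nabla F_{k+1}$ are $p$-Lipschitz on $\mathcal B$, and $p\cdot p^{-2}\le e_{k+1}$. Thus (3.7) follows from (3.4). Lemma 2.3(a) then gives $G\le-e_{k+1}$ on the arcs. Finally, $a_{k+1}=z^n$ lies in $L_{k+1}$ and satisfies (3.2). □

For analytic data we need the following result of Bolte, Daniilidis and Lewis. Here $\partial$ denotes the limiting subdifferential.

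**Łojasiewicz inequality** [5, Theorem 3.1] *Let $E:\mathbb R^n\to\mathbb R$ be continuous and subanalytic, and let $0\in\partial E(z)$. Then there are $\alpha\in[\frac12,1)$ and $C>0$ such that $|E(x)-E(z)|^\alpha\le C\|v\|$ for all $x$ near $z$ and all $v\in\partial E(x)$.*

We can now prove the main result.

**Theorem 3.1** *Let $f,g$ be $C^2$, let $\mathcal Y$ be nonempty and compact, let $G(x^0)<0$, and assume (B1) and (B2). Define $H$ by (3.1), using Smoothing I or, under (C), Smoothing II. For every $\rho\ge\rho_0$ and almost every $\theta\in\mathbb R^n$, the connected component $\Gamma$ of $H^{-1}(0)$ through $(x^0,0)$ has the following properties.*

(a) *$\Gamma$ is a $C^1$ curve diffeomorphic to a half-line, and $DH$ has full rank on it. Along $\Gamma$ we have $G(x)<0$, $f(x)\le c$ and $\mu\to0$.*

(b) *The residual $\mathcal R_s(x)$ tends to zero along $\Gamma$. The set of limit points of $x$ as $\mu\to0$ is nonempty and consists of KKT points of (2.1).*

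(c) *Let $\Delta=c-\min_Sf$. For every $\varepsilon>0$, the curve reaches a point with $\mathcal R_s(x)\le\varepsilon$ after its $x$-projection has travelled a length of at most $1+8\Delta/\varepsilon$.*

(d) *Suppose also that $f,g$ are real analytic and $\mathcal Y$ is subanalytic, for instance defined by finitely many analytic inequalities. Then the $x$-projection of $\Gamma$ has finite length and converges to a single KKT point, and $\mathcal R_s(x)=O(\sqrt\mu)$ along $\Gamma$.*

*Proof* By Lemma 3.2 we may assume that $\theta$ is generic.

(a) Start from $a_0=x^0$ and apply Lemmas 3.1 and 3.3 in every stage. Let $\Gamma'$ be the union of the resulting arcs. They lie over consecutive $t$-intervals and meet only at consecutive endpoints. Hence $\Gamma'$ is closed, it is homeomorphic to $[0,\infty)$, and $t\to\infty$ along it.

Near $(x^0,0)$ the zero set is a graph over $t$, so it coincides with $\Gamma'$. Near any other point of $\Gamma'$, the zero set is a one-dimensional $C^1$ manifold, because $DH$ has rank $n$. A simple arc passing through a point of such a manifold covers a neighbourhood of that point. So $\Gamma'$ is open and closed in $H^{-1}(0)$, and $\Gamma'=\Gamma$. The remaining assertions are contained in the two lemmas.

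(b) By (3.4) and (3.7),

$$f(a_{k+1})\le f(a_k)-\frac{d_k^2}{2\tau}+e_{k+1},\qquad R_{k+1}\le d_k+e_{k+1}.\tag{3.8}$$

Therefore $f(a_k)$ converges to some $f^*$, and

$$\sum_{k\ge0}d_k^2\le2\tau\Delta.\tag{3.9}$$

In particular $R_k\to0$. By Lemmas 3.1 and 3.3, in stage $k$ we have

$$\text{length of the $x$-projection}\le4R_k+2\omega_k,\qquad\tau\|\nabla F_s(x)\|\le2R_k+2\omega_k .\tag{3.10}$$

The claim now follows from Lemma 2.3(b), (e) and the compactness of $S$.

(c) Let $K$ be the first index with $d_K\le\tau\varepsilon$ and $6\rho e_K\le\varepsilon$. Then $\mathcal R_{K+1}(\hat x_K)\le\varepsilon$. For $k<K$, either $d_k>\tau\varepsilon$, or $d_k\le\tau\varepsilon<6\tau\rho e_k\le e_k$. In both cases $d_k\le d_k^2/(\tau\varepsilon)+e_k$. Also $R_0\le M\tau$. By (3.8)–(3.10), the length up to the end of stage $K$ is at most

$$4M\tau+4\sum_{k<K}(d_k+e_{k+1})+2\sum_k\omega_k\le\frac{8\Delta}\varepsilon+(4M+5)\tau+\frac3\rho\le\frac{8\Delta}\varepsilon+1 .$$

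(d) Below, $C$ denotes constants independent of $k$. Since $\mathcal Y$ is compact and subanalytic, $G$ is continuous and subanalytic. So is $E=f+\rho G_+$.

Let $\tilde x_k$ minimize $\tau E+\frac12\|\cdot-a_k\|^2$ over $\mathcal B$. On $\mathcal B$ we have $0\le F_{k+1}-E\le6\rho e_{k+1}$. Strong convexity of the function minimized by $\hat x_k$ gives $\frac14\|\tilde x_k-\hat x_k\|^2\le6\tau\rho e_{k+1}$, and so $\|\tilde x_k-\hat x_k\|\le\omega_k$. Thus $\tilde x_k$ is interior to $\mathcal B$, and

$$(a_k-\tilde x_k)/\tau\in\partial E(\tilde x_k),\qquad\|a_k-\tilde x_k\|\le d_k+\omega_k .$$

The function $E$ is Lipschitz on $\mathcal B$ and equals $f$ on $X$. Hence $|E(\tilde x_k)-f(a_{k+1})|\le C\omega_k$.

It follows that the limit points of $(\tilde x_k)$ form a compact set of critical points of $E$, on which $E=f^*$. Cover this set by finitely many neighbourhoods from the Łojasiewicz inequality, and let $\alpha$ be the largest of the exponents. For large $k$,

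$$|E(\tilde x_k)-f^*|^\alpha\le C(d_k+\omega_k).$$

Put $u_k=d_k+\sqrt{\omega_k}$ and $U_k=\sum_{j>k}u_j^2$. For large $k$ we have $u_k\le1$, and so $\omega_k\le u_k^2\le u_k^{1/\alpha}$. Summing (3.8) from $k+1$ onward gives

$$U_k\le C\big(|f(a_{k+1})-f^*|+\omega_k\big)\le Cu_k^{1/\alpha}.\tag{3.11}$$

By concavity of $z\mapsto z^{1-\alpha}$,

$$U_k^{1-\alpha}-U_{k+1}^{1-\alpha}\ge(1-\alpha)\frac{u_{k+1}^2}{U_k^\alpha}\ge\frac{u_{k+1}^2}{Cu_k}\ge\frac{2u_{k+1}-u_k}C .$$

Summation yields $\sum u_k<\infty$. By (3.8) and (3.10), the $x$-projection has finite length, and so it converges.

Finally, for large $k$ some $j\in[k/2,k]$ has $u_j\le C/k$. Then (3.11) gives $u_{k+1}^2\le U_j\le C/k$. In stage $k\ge1$ the parameter $\mu$ is of order $1/k$. The rate now follows from (3.8), (3.10) and Lemma 2.3(b). □

Since $DH$ has full rank on $\Gamma$, the curve is determined by the usual initial value problem of continuation methods [1]:

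$$DH(x,t)\binom{\dot x}{\dot t}=0,\qquad\|(\dot x,\dot t)\|=1,\qquad(x,t)(0)=(x^0,0),\qquad\dot t(0)>0 .$$

**Remark 3.1** Unlike the homotopy of [11], the map (3.1) oscillates and has no limit as $\mu\to0$. It is along $\Gamma$ that the KKT system is reached. In case (d) this difference can be removed. Choose $C_0$ so large that $\|\nabla F_s\|<C_0\sqrt\mu$ on $\Gamma$ and $\|\nabla F_0\|<C_0$ on $\mathcal B$. Put

$$\widetilde H=\chi\nabla F_s+(1-\chi)\sqrt\mu\,H,\qquad\chi=\beta\Big(\frac{\|\nabla F_s\|^2}{C_0^2\mu}-1\Big).$$

Then $\chi=0$ near $\Gamma$, so $\Gamma$ is also a regular component of $\widetilde H^{-1}(0)$. On $\mathcal B$ we have $\widetilde H(x,0)=x-x^0$ and, uniformly in $x$,

$$\widetilde H=\nabla f+\int\nabla_xg\,d\nu_s+O(\sqrt\mu).$$

**Remark 3.2** The threshold $\rho_0$ depends on the problem. The meshes $\delta_k$ shrink very fast, and the sets $\mathcal Y_k$ generally grow. Part (c) bounds a length in $x$-space. It does not bound the number of predictor–corrector steps or the precision they require.

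Under (C), the growing sets $\mathcal Y_k$ can be avoided. Use Smoothing II and introduce two unknowns in $\mathcal Y^0$, one for the even indices and one for the odd indices. In stage $k$, let $y'$ denote the unknown with the parity of $k$, and let $y''$ denote the other one. With $p_{-1}=p_1$, append to (3.1) the equations

$$\nabla_yg(x,y')=\frac{\nabla b(y')}{p_k},\qquad\nabla_yg(x,y'')=\Big(\frac{1-\beta(r)}{p_{k-1}}+\frac{\beta(r)}{p_{k+1}}\Big)\nabla b(y'').\tag{3.12}$$

In (3.1), replace $G_k$ and $\nabla G_k$ by $g(x,y')-b(y')/p_k$ and $\nabla_xg(x,y')$. Replace $G_{k+1}$ and $\nabla G_{k+1}$ by the same expressions in $y''$ and $p_{k+1}$. The result is a $C^1$ system of $n+2m$ equations that evaluates $g$ at only two points.

**Theorem 3.2** *Assume $G(x^0)<0$, (B1), (B2) and (C); this covers (A1)–(A4) of [11] with any interior point $x^0$. For every $\rho\ge\rho_0$ and almost every $\theta$, the enlarged system has a regular $C^1$ zero curve that projects diffeomorphically onto the curve $\Gamma$ of Theorem 3.1. For every limit point $x^*$ of $x$ as $\mu\to0$, there are $y^*\in\mathcal Y$, $u^*\ge0$ and $v^*\ge0$ that solve the two-level KKT system of [11]:*

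$$\begin{aligned}\nabla f(x^*)+u^*\nabla_xg(x^*,y^*)&=0,&u^*g(x^*,y^*)&=0,\\-\nabla_yg(x^*,y^*)+\nabla h(y^*)v^*&=0,&v^{*\rm T}h(y^*)&=0 .\end{aligned}$$

*Proof* As in Lemma 2.2, each equation in (3.12) has a unique solution in $\mathcal Y^0$. Its Jacobian with respect to that unknown is nonsingular, so the solution is $C^1$ in $(x,t)$. We have $y'=y_k(x)$ throughout stage $k$. We have $y''=y_{k+1}(x)$ for $r\ge1$, and $G_{k+1}$ enters (3.1) only for such $r$. Hence the new zero set is a graph over $H^{-1}(0)$, and regular points lift to regular points.

By (3.10), $x^*$ is the limit of a subsequence of the anchors $a_k$. Along a further subsequence, $y_k(a_k)\to y^*$ and the mass of $\nu_k(a_k)$ tends to some $u^*$. Lemma 2.3(e) gives the first line of the system. By Lemma 2.2, $y^*$ maximizes $g(x^*,\cdot)$ on $\mathcal Y$. Slater's condition then provides $v^*$. □

The periodic terms serve only to remove the cone condition. If that condition holds at the single point $x^0$, the classical form of the homotopy suffices, again for an arbitrary lower level.

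**Theorem 3.3** *Let $f,g$ be $C^3$, let $X$ be bounded, let $G(x^0)<0$, and let (B2) hold with $S=X$. Suppose that*

$$x^0-x\notin\operatorname{cone}\{\nabla_xg(x,y):y\in X_{\rm act}(x)\}\qquad\text{whenever }G(x)=0,$$

*where cone denotes the convex conic hull. Use Smoothing I, and put $s=k+\beta(t-k)$ for $k\le t\le k+1$. For all sufficiently large $\rho$ and almost every $a$ near $x^0$, the equation*

$$(1-\mu)\nabla F_s(x)+\mu(x-a)=0,\qquad\mu=1/(1+t),$$

*has a smooth zero curve starting at $x=a$, $\mu=1$. Along it $G<0$ and $\mu\to0$, and every limit point of $x$ as $\mu\to0$ is a KKT point.*

*Proof* There is $\eta>0$ such that $G(a)<0$ for $\|a-x^0\|\le\eta$, and such that for these $a$

$$\Big\|(1-\lambda)(x-a)+\lambda\int\nabla_xg\,d\pi\Big\|\ge\eta$$

whenever $G(x)=0$, $0\le\lambda\le1$, and $\pi$ is a probability measure with $\int g\,d\pi\ge-\eta$. Otherwise, as in Lemma 2.1, this vector would vanish for $a=x^0$ and some $\pi$ carried by $X_{\rm act}(x)$. That contradicts (B2) if $\lambda=1$, and the cone hypothesis if $\lambda<1$.

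Take $\rho>M/\eta$ with $6e_0\le\eta$. By Lemma 2.3(b), a zero with $G(x)=0$ would satisfy

$$x-a+t\rho\int\nabla_xg\,d\pi=-t\nabla f(x)$$

for such a measure $\pi$. Division by $1+t\rho$ gives $\eta\le M/\rho$, which is false.

The equation is $C^2$, and its derivative with respect to $a$ is $-\mu I$. By the parametrized Sard theorem [6], zero is a regular value for almost every $a$. The only zero with $t=0$ is $x=a$, and it is nonsingular. The component through it is therefore a closed curve with exactly one boundary point, and so it is not compact. Its $x$-projection lies in the bounded set $\{G<0\}$, so $t\to\infty$ along it. Finally, $\|\nabla F_s(x)\|\le\operatorname{diam}(X)/t$, and Lemma 2.3(e) applies. □

## 4 Two examples

For $l=1$, the homotopy equations of [11] are

$$\begin{aligned}(1-\mu)(\nabla f+u\nabla_xg)+\mu(x-x^0)&=0,&u\,g(x,y)&=\mu u^0g(x^0,y^0),\\(1-\mu)(-\nabla_yg+v\nabla h)+\mu(y-y^0)&=0,&v\,h(y)&=\mu v^0h(y^0).\end{aligned}\tag{4.1}$$

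In both examples $h(y)=y^2-1$, so that $\mathcal Y=[-1,1]$.

**Example 4.1** Let

$$f(x)=\tfrac14x_1x_2-x_2,\qquad g(x,y)=(\|x\|^2-1)(\|x\|^2-9)-y^2 .$$

The feasible set is the annulus $1\le\|x\|\le3$. Assumptions (A1)–(A4) hold and (A5) fails.

Consider the component of the zero set of (4.1) in $0<\mu\le1$ that contains the starting point. On it $g<0$ and $h<0$, so $x$ lies in $\Omega=\{\frac12\le\|x\|\le\frac72\}$. Multiplying the first equation by $(-x_2,x_1)$ gives

$$(1-\mu)W(x)=\mu V(x),\qquad W=x_1\big(1-\tfrac14x_1\big)+\tfrac14x_2^2,\qquad V=x^0_1x_2-x_2^0x_1 .$$

For $x^0=(0,-2)$ we have $W>0$ on $\Omega\cap\{V\ge0\}$. By compactness, there is $w>0$ such that $W\ge w$ on $\Omega\cap\{V\ge0\}$ for all nearby $x^0$.

The part of the component where $V\ge0$ contains the starting point and is closed. It is also open, because $W>0$ forces $V\ge0$. Hence $(1-\mu)w\le\mu\max_\Omega V$ on the whole component, and $\mu$ stays away from zero.

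So (4.1) fails for an open set of starting points. By Theorem 3.1(d), for each of these $x^0$, large $\rho$ and almost every $\theta$, the path of (3.1) converges to a KKT point.

**Example 4.2** Let $n=1$, $f(x)=-500x$ and $g(x,y)=x^2-1-y^2$. Then $X=[-1,1]$ and (A1)–(A5) all hold. Take any $|x^0|<1$, $\frac12<y^0<1$ and $u^0,v^0\in(0,2)$.

Suppose that (4.1) has a solution at $\mu=\frac12$ with $x\in X$ and $u,v>0$. The lower level equations give $y=y^0/(3+2v)\in(0,y^0)$, hence $v<1$, and hence $y>\frac1{10}$. Since $u(1+y^2-x^2)<2$, we get $u<200$. The first equation now yields

$$500=2xu+x-x^0<402,$$

a contradiction.

Thus, for an open set of starting points, no path of (4.1) reaches $\mu=0$ inside $X$. The interior property stated in [11, Theorem 3.1] therefore does not hold in general: the inequality $g(x,y)<0$ at one point $y$ does not imply $x\in X$. The paths of Theorems 3.1–3.3 satisfy all the constraints strictly.

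## References

1. Allgower, E.L., Georg, K.: Introduction to Numerical Continuation Methods. SIAM, Philadelphia (2003)
2. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
3. Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. **17**, 525–532 (1973)
4. Bigi, G., Tomassini, R.: Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization. arXiv:2611.03920 (2026)
5. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223 (2007)
6. Chow, S.N., Mallet-Paret, J., Yorke, J.A.: Finding zeros of maps: homotopy methods that are constructive with probability one. Math. Comput. **32**, 887–899 (1978)
7. Eaves, B.C.: Homotopies for computation of fixed points. Math. Program. **3**, 1–22 (1972)
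8. Fan, X., Li, M., Gao, F.: A noninterior point homotopy method for semi-infinite programming problems. J. Appl. Math. Comput. **56** (2018)
9. Feng, G.C., Yu, B.: Combined homotopy interior point method for nonlinear programming problems. Lecture Notes in Numerical and Applied Analysis **14**, 9–16 (1995)
10. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
11. Liu, G.-x.: A homotopy interior point method for semi-infinite programming problems. J. Glob. Optim. **37**, 631–646 (2007)
12. Melcher, C., Yazdandoost Hamedani, E.: Max-structured nonsmooth nonconvex semi-infinite optimization. arXiv:2612.33808 (2026)
13. Ogunleye, O., Yao, G., Zhang, J., Bui, M.: A homotopy framework for constrained multiobjective optimization. arXiv:2605.00003 (2026)
14. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
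15. Stein, O., Still, G.: Solving semi-infinite optimization problems with interior point techniques. SIAM J. Control Optim. **42**, 769–788 (2003)
16. Watson, L.T.: Theory of globally convergent probability-one homotopies for nonlinear programming. SIAM J. Optim. **11**, 761–780 (2000)
17. Xu, M., Wu, S.-Y., Ye, J.J.: Solving semi-infinite programs by smoothing projected gradient method. Comput. Optim. Appl. **59** (2014)
18. Yang, L., Yu, B., Xu, Q.: A constraint shifting homotopy method for general non-linear programming. Optimization **63** (2014)
19. Zhao, X., Zhang, S.G., Yang, Y.T., Liu, Q.H.: Homotopy method for a general multiobjective programming problem under generalized quasinormal cone condition. Abstr. Appl. Anal., Article ID 591612 (2012)
20. Zhou, Z., Yu, B.: The flattened aggregate constraint homotopy method for nonlinear programming problems with many nonlinear constraints. Abstr. Appl. Anal. (2014)
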